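# Regularization Algorithms for Nonmonotone Nash-Cournot Models: A Sharp Curvature Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the price functions for which the regularization (proximal best-response) algorithm converges in all single-market Nash-Cournot models with convex costs. Let the price $p$ be twice continuously differentiable with $p'<0$, and let $E(\sigma)=-\sigma p''(\sigma)/p'(\sigma)$. Consider the models with at least two firms, convex Lipschitz costs and compact production intervals with positive lower ends. The algorithm converges in all of them, from every starting point and for every sufficiently small regularization parameter, if and only if $E\le 5$. The limit is a stationary point, and it is a Nash equilibrium when each profit is concave in the firm's own output. Neither monotonicity nor uniqueness is needed. If the firms use individual parameters that differ by a factor of at most $K\le2$, the exact threshold is $1+4/K$. For a common parameter and profits that are concave whatever the rivals produce, we prove convergence when $E<3+2\sqrt2$ and give counterexamples when $E>6$.

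**Keywords** Ky Fan inequality · Nash-Cournot model · Nonmonotone problem · Regularization algorithm · Lyapunov function · Global convergence · Curvature of demand

## 1 Introduction

Let $C=C_1\times\cdots\times C_n$, where $C_i=[l_i,u_i]$ and $0\le l_i<u_i<\infty$, and put $\sigma(x):=x_1+\cdots+x_n$. Firm $i$ produces $x_i\in C_i$ at the cost $h_i(x_i)$ and sells it at the price $p(\sigma(x))$. Define

$$\varphi_i(t,x):=h_i(t)-t\,p(\sigma(x)-x_i+t),\qquad f(x,y):=\sum_{i=1}^n[\varphi_i(y_i,x)-\varphi_i(x_i,x)].$$

The Nash equilibria of this market are the solutions of the Ky Fan inequality [1]

$$\text{(P)}\qquad\text{Find }x^*\in C\text{ such that }f(x^*,y)\ge0,\quad\text{for all }y\in C.$$

The regularization algorithm for (P) is the iteration

$$x^{k}\in\operatorname*{argmin}_{y\in C}\{\rho f(x^{k-1},y)+(1/2)\|y-x^{k-1}\|^2\}.\tag{1}$$

It also describes a market in which each firm replies optimally to the last output of its rivals and pays a quadratic adjustment cost. Mastroeni [2] proved its convergence for strongly monotone bifunctions under a Lipschitz-type condition. Muu and Quoc [3] obtained a linear rate and applied it to a Nash-Cournot model with isoelastic price. Since Nash-Cournot models need not be monotone, this leaves the question of which markets the algorithm solves. The answer depends on the curvature

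$$E(\sigma):=-\sigma p''(\sigma)/p'(\sigma).$$

One approach to convergence rests on monotonicity and goes back to Rosen [4]. It includes the socially concave games of Even-Dar, Mansour and Nadav [5]. Curvature bounds for monotonicity in network Cournot models are discussed in [6].

A second approach starts from Hahn's study [7] of best-response adjustment with decreasing reaction functions. Al-Nowaihi and Levine [8] found a gap in its global argument and recovered the conclusion for at most five firms. Potential functions for aggregative games with monotone reactions were constructed later [9, 10]. Reactions that are not monotone were treated by Elkind, Ghosh and Goldberg [11] for $p(\sigma)=1/\sigma$. The recent preprint [12] studies continuous best-response dynamics, with equal and unequal speeds, in several classes of concave games. Instability results appear in [13], and large steps can produce chaos [14].

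If monotonicity, decreasing reactions or concavity of the profits is to hold for all convex costs and all market shares, then $E\le2$. This inequality says that the revenue $\sigma p(\sigma)$ is concave, which is the hypothesis behind the uniqueness theorem of Murphy, Sherali and Soyster [15].

In this paper we show that the convergence of (1) extends well beyond this range, and we find where it ends. We assume a $C^2$ price with $p'<0$, convex Lipschitz costs and small regularization parameters.

- For models with $n\ge2$ and all $l_i>0$, the condition $E\le5$ is necessary and sufficient for convergence to a stationary point for all costs and starting points. With individual parameters whose ratios are at most $K\le2$, the exact condition is $E\le1+4/K$ (Theorem 5.2).
- If no market share can exceed $\bar s$, then $E<4+1/\bar s$ is sufficient for a common parameter. This bound is optimal whenever $1/\bar s$ is an integer (Theorems 4.1 and 5.1).
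- If the profits are concave whatever the rivals produce, then $E<3+2\sqrt2\approx5.83$ is sufficient for a common parameter. No bound larger than $6$ is sufficient. We do not close the gap between these two numbers.

In the convergence results, the whole sequence converges even if there is a continuum of stationary points, and the bound on the parameter does not depend on the costs.

The main tool is a Lyapunov function made of one term for each firm and one for the market. Adding up such terms is the method of dissipative systems [16], used for games in [17], and the market term is of the kind used in Popov's criterion [18]. Our finite-length argument follows the pattern of [19]. The construction of the firms' terms, along curves on which a firm's output grows like a power of the total output, appears to be new.

Section 2 constructs this function and proves the general convergence theorem. Section 3 applies it to forward-backward and proximal point methods. Section 4 derives the curvature bounds, and Section 5 examines their sharpness. Section 6 returns to the isoelastic model.

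## 2 Globally Convergent Algorithm

Let $I:=[\sum_il_i,\sum_iu_i]$. The following assumption is in force in the whole paper.

**Assumption A** The function $p$ is twice continuously differentiable on $I$, and $q:=-p'\ge\tau>0$ on $I$. Each $h_i$ is convex and Lipschitz on $C_i$.

The costs need not be differentiable or increasing. We set $h_i=+\infty$ outside $C_i$, so that $\partial h_i$ includes the normal cone of $C_i$. By $h_i''$ we mean the second derivative, which exists almost everywhere. Put

$$F(t,\sigma):=tq(\sigma)-p(\sigma),\qquad G_i(x):=F(x_i,\sigma(x))+\partial h_i(x_i),\qquad G:=G_1\times\cdots\times G_n.$$

Thus $F_t=q$ and $F_\sigma=q-tp''$. Let $L_0>0$ be a bound for $|F_\sigma|$ on $[0,\max_iu_i]\times I$.

**Definition 2.1** The residual of $x\in C$ is $\operatorname{res}(x):=\min\{\|g\|:g\in G(x)\}$. The point $x$ is called stationary if $\operatorname{res}(x)=0$.

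Every solution of (P) is stationary. The converse holds if $f(x,\cdot)$ is convex for all $x\in C$, as is assumed in [2, 3].

Fix $K\ge1$, weights $\omega_i\in[1,K]$ and $L\ge0$. The case $K=1$ corresponds to a common parameter.

**Definition 2.2** A sequence $\{x^k\}_{k\ge0}\subset C$ is admissible with parameters $\rho_k>0$ if, for all $k\ge1$ and all $i$,

$$x_i^k=x_i^{k-1}-\rho_k\omega_i(g_i^k+e_i^k),\qquad g^k\in G(x^k),\qquad\|e^k\|\le L\|x^k-x^{k-1}\|.\tag{2}$$

We shall see that (1) generates admissible sequences. Fix $\bar s\in(0,1]$ such that $x_i\le\bar s\,\sigma(x)$ for all $x\in C$ and all $i$. The choice $\bar s=1$ is always possible. Monotonicity is replaced by the following condition, which is made explicit in Section 4.

**Assumption B** There are $\mu\in(0,1]$ and $\vartheta\in(0,1)$ such that, with $c:=1-\mu+\mu/K$, we have $4\vartheta\mu c>1$ and

$$\sigma[tp''(\sigma)-q(\sigma)]\le4\vartheta\mu\,t\,[c\,q(\sigma)+(1-\mu)h_i''(t)]\tag{3}$$

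for all $i$, almost all $t\in C_i$ and all $\sigma\in I$ with $t\le\bar s\sigma$.

A quantity is called *structural* if it depends only on $p,C,K,L,\bar s,\mu,\vartheta$. In this section, $M$ denotes a positive structural constant that may change from line to line.

The first lemma extends (3) to a strip and moves the origin away from $C$.

**Lemma 2.1** *Under Assumption B, there are structural numbers $\varepsilon>0$, $r\in(0,4\mu)$, $m>0$ and a structural Lipschitz function $\Phi$ on $[0,\max_iu_i]\times\mathbb R$ with the following properties:*

(i) *$\Phi(x_i,\sigma(x))=F(x_i,\sigma(x))$ for $x\in C$, and $\Phi_\sigma(t,\sigma)=0$ for $\sigma\notin I$.*

(ii) *For each $i$ and almost all $(t,\sigma)\in C_i\times(-n\varepsilon,\infty)$, we have $\Phi_t\ge\tau$ and*

$$(\sigma+n\varepsilon)\Phi_\sigma+r(t+\varepsilon)[c\,\Phi_t+(1-\mu)h_i''(t)]\ge m.\tag{4}$$

*Proof* Choose $t_0>0$ with $t_0|p''|\le q$ on $I$. Then choose $\varepsilon>0$ so small that

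$$r_0:=4\vartheta\mu(1+n\varepsilon/t_0)<4\mu .$$

The function $R(t,\sigma):=r_0(t+\varepsilon)/(\sigma+n\varepsilon)$ satisfies

$$R(t,\sigma)\ge4\vartheta\mu\,t/\sigma,\quad\text{for }\sigma\ge t_0.\tag{5}$$

For $\Lambda>0$ and $\sigma\in I$, define

$$\Phi(t,\sigma):=F(t,\sigma)+\Lambda\,(t-\max\{t_0,\bar s\sigma\})^+ .$$

For $\sigma\notin I$, use the value at the nearest point of $I$. Then (i) holds and $\Phi_t\ge\tau$. We claim that, for a large structural $\Lambda$,

$$\Phi_\sigma+R\,[c\,\Phi_t+(1-\mu)h_i'']\ge0\quad\text{almost everywhere.}\tag{6}$$

If $\sigma\notin I$ or $t<t_0$, then $\Phi_\sigma\ge0$, and (6) is clear. If $\sigma\in I$ and $t_0<t<\bar s\sigma$, then $\Phi=F$, and (6) follows from (3) and (5).

It remains to consider $\sigma\in I$ and $t>\max\{t_0,\bar s\sigma\}$. If $\bar s\sigma<t_0$, the coefficient of $\Lambda$ in (6) is $cR$, which has a positive structural lower bound. If $\bar s\sigma>t_0$, the coefficient is $cR-\bar s\ge\bar s(4\vartheta\mu c-1)>0$, by (5). The other terms add up to at least $-L_0$. This proves the claim.

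Now (4) holds with $r:=(r_0+4\mu)/2$ and $m:=(r-r_0)\varepsilon c\tau$. □

We use the coordinates

$$a_i(x):=(1/r)\log(x_i+\varepsilon),\qquad b(x):=\log(\sigma(x)+n\varepsilon).$$

For $x,x'\in C$, write $\Delta a_i:=a_i(x')-a_i(x)$ and $\Delta b:=b(x')-b(x)$. Both are at most $M\|x'-x\|$ in absolute value.

**Lemma 2.2** *Under Assumption B, there is a continuous function $V:C\to\mathbb R$ with the following property. For all $x,x'\in C$ and $g\in G(x')$, there are $\lambda_1,\dots,\lambda_n\in[0,1/\mu]$ such that*

$$V(x')-V(x)\le\sum_{i=1}^n\omega_ig_i\,[\Delta b-\lambda_i(\Delta b-\Delta a_i)]+M\|x'-x\|^2.\tag{7}$$

*Proof* **Step 1: the term of one firm.** Fix $i$ and omit this index. Let $A$ be the range of $a_i$ on $C$, and let $a_0:=\min A$. For $a\in A$ and $z\in\mathbb R$, set

$$t=e^{ra}-\varepsilon,\quad\sigma=e^{a+z}-n\varepsilon,\qquad\Gamma(a):=\partial h(t),\quad\psi(a,z):=\Phi(t,\sigma).$$

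By Lemma 2.1, $\psi$ is Lipschitz on $A\times\mathbb R$ with a structural constant. Almost everywhere,

$$\psi_z=(\sigma+n\varepsilon)\Phi_\sigma,\qquad\psi_a-\psi_z=r(t+\varepsilon)\Phi_t\ge0,\qquad\Gamma'=r(t+\varepsilon)h''.$$

The increment of a nondecreasing function is at least the integral of its derivative. Hence (4) and Fubini's theorem show that, for almost every $z$,

$$(1-\mu)(\gamma_2-\gamma_1)+\int_{\xi_1}^{\xi_2}[\psi_z+c(\psi_a-\psi_z)](\xi,z)\,d\xi\ge m(\xi_2-\xi_1)\tag{8}$$

whenever $\xi_1<\xi_2$ lie in $A$, $\gamma_1\in\Gamma(\xi_1)$ and $\gamma_2\in\Gamma(\xi_2)$.

Since $c\le1$, it follows that $\Gamma+\psi(\cdot,z)$ is strongly monotone with modulus $m$ for almost every $z$. By continuity, this holds for every $z$. This mapping therefore has exactly one zero $a^*(z)\in A$, namely the minimizer of its primitive over $A$, and $a^*$ is Lipschitz. Put

$$\gamma^*(z):=-\psi(a^*(z),z)\in\Gamma(a^*(z))$$

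and define

$$
\begin{aligned}
U(a,z):={}&\int_{a_0}^a[\omega\Gamma(\xi)+(\omega-1)\psi(\xi,z)]\,d\xi\\
&+\int_0^z\Big[\gamma^*(y)-(\omega-1)\int_{a_0}^{a^*(y)}\psi_z(\xi,y)\,d\xi\Big]dy.
\end{aligned}
$$

Here $\Gamma$ is single valued almost everywhere and bounded in the interior of $A$, so $U$ is continuous. The first integrand equals $\Gamma+(\omega-1)(\Gamma+\psi)$, which is nondecreasing in $\xi$. Thus $U(\cdot,z)$ is convex. For fixed $a$, the function $U(a,\cdot)$ is absolutely continuous, and

$$U_z(a,z)=\gamma^*(z)+(\omega-1)\int_{a^*(z)}^a\psi_z(\xi,z)\,d\xi\quad\text{for almost all }z.\tag{9}$$

**Step 2: the derivative in $z$.** Fix $a\in A$ and $\gamma\in\Gamma(a)$, and take $z$ for which (8) and (9) hold and $\psi_a-\psi_z\ge0$ almost everywhere on $A\times\{z\}$. With all integrals taken from $a^*(z)$ to $a$, put

$$\hat g:=\gamma+\psi(a,z)=\gamma-\gamma^*+\int\psi_a\,d\xi,\qquad D:=\gamma-\gamma^*+(1-1/\omega)\int(\psi_a-\psi_z)\,d\xi.$$

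Then (9) becomes $U_z=\omega(\hat g-D)-\psi(a,z)$. Moreover,

$$\hat g-\mu D=(1-\mu)(\gamma-\gamma^*)+\int[\psi_z+(1-\mu+\mu/\omega)(\psi_a-\psi_z)]\,d\xi .$$

Suppose that $a>a^*(z)$. Then $D\ge0$. Since $1-\mu+\mu/\omega\ge c$, inequality (8) gives $\hat g-\mu D\ge0$. If $a<a^*(z)$, both inequalities are reversed. If $a=a^*(z)$, then $D=\hat g$. In every case, $D=\lambda\hat g$ for some $\lambda\in[0,1/\mu]$. Consequently,

$$U_z(a,z)=\omega(1-\lambda)[\gamma+\psi(a,z)]-\psi(a,z),\quad\text{for some }\lambda\in[0,1/\mu].\tag{10}$$

**Step 3: increments.** Let $a=a_i(x)$ and $z=b(x)-a_i(x)$, and define $a',z'$ from $x'$ in the same way. Write

$$\bar\psi:=\psi(a',z')=F(x_i',\sigma(x')),\qquad g_i=\gamma+\bar\psi,\quad\gamma\in\Gamma(a').$$

Put $\Delta z:=z'-z=\Delta b-\Delta a$. The monotonicity of the first integrand in $U$ gives

$$U(a',z)-U(a,z)\le[\omega\gamma+(\omega-1)\psi(a',z)]\Delta a\le(\omega g_i-\bar\psi)\Delta a+M|\Delta a||\Delta z|.$$

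By (10), for almost all $y$ between $z$ and $z'$, the number $U_z(a',y)$ lies within $M|\Delta z|$ of the interval

$$\{\omega(1-\lambda)g_i-\bar\psi:\ 0\le\lambda\le1/\mu\}.$$

The same is true of its mean value. Hence, for some $\lambda_i\in[0,1/\mu]$,

$$U(a',z')-U(a',z)\le[\omega(1-\lambda_i)g_i-\bar\psi]\Delta z+M(\Delta z)^2.$$

Adding the two estimates and restoring the index, we get

$$U_i(a',z')-U_i(a,z)\le\omega_ig_i[\Delta b-\lambda_i(\Delta b-\Delta a_i)]-F(x_i',\sigma(x'))\Delta b+M\|x'-x\|^2.\tag{11}$$

**Step 4: the market term.** The sum $\sum_iF(x_i,\sigma(x))$ depends only on the total output. It equals $T(\sigma(x))$, where $T(\sigma):=\sigma q(\sigma)-np(\sigma)$. Define

$$V(x):=\sum_{i=1}^nU_i\big(a_i(x),\,b(x)-a_i(x)\big)+\int_{\min I}^{\sigma(x)}\frac{T(s)}{s+n\varepsilon}\,ds.$$

Since $T$ is Lipschitz, the increment of the last integral is at most $T(\sigma(x'))\Delta b+M\|x'-x\|^2$. When (11) is summed over $i$, the terms containing $F$ cancel $T(\sigma(x'))\Delta b$, and (7) follows. □

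**Theorem 2.1** *Suppose that Assumptions A and B hold. There is a structural $\bar\rho>0$ such that every admissible sequence with $\rho_k\le\bar\rho$ and $\sum_k\rho_k=\infty$ has the following properties:*

(i) *It converges to a stationary point $x^*$.*

(ii) *$\sum_k\rho_k\operatorname{res}(x^k)^2<\infty$. In particular, for a constant parameter, $\min_{k\le N}\operatorname{res}(x^k)=O(N^{-1/2})$.*

(iii) *If $\inf_k\rho_k>0$ and $\|x-x^*\|=O(\operatorname{res}(x))$ for $x\in C$ near $x^*$, then the convergence is R-linear.*

*Proof* **Step 1: descent in the total output.** Fix $k\ge1$ and write $v=v^k:=x^k-x^{k-1}$, $w:=\sum_iv_i$ and $\rho:=\rho_k$. Apply (7) to $x=x^{k-1}$, $x'=x^k$ and $g=g^k$. Substituting $\omega_ig_i^k=-v_i/\rho-\omega_ie_i^k$, we obtain

$$V(x^k)-V(x^{k-1})\le\frac1\rho\Big[-w\Delta b+\sum_i\lambda_iv_i(\Delta b-\Delta a_i)\Big]+M\|v\|^2.$$

For $\theta\in[0,1]$, let $y_i:=x_i^{k-1}+\theta v_i+\varepsilon$ and $Y:=\sum_iy_i$. Then $w\Delta b=\int_0^1(w^2/Y)\,d\theta$. Completing the square gives

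$$v_i(\Delta b-\Delta a_i)=\int_0^1\Big(\frac{v_iw}{Y}-\frac{v_i^2}{ry_i}\Big)d\theta\le\frac r4\int_0^1\frac{y_iw^2}{Y^2}\,d\theta.$$

The right-hand sides are nonnegative, and their sum is $(r/4)\,w\Delta b$. Since $0\le\lambda_i\le1/\mu$ and $r<4\mu$, it follows that

$$V(x^k)-V(x^{k-1})\le-\frac{c_1}{\rho}w^2+M\|v\|^2,\qquad c_1:=\frac{1-r/(4\mu)}{\max I+n\varepsilon}>0.\tag{12}$$

**Step 2: descent in all variables.** Take any $g^0\in G(x^0)$, and put $Q_k:=\sum_i\omega_i(g_i^k)^2$ and $\chi_i:=g_i^k-g_i^{k-1}$. The monotonicity of $\partial h_i$ and the bounds on $F_t$ and $F_\sigma$ give

$$\chi_iv_i\ge\tau v_i^2-L_0|v_i||w|.$$

Therefore,

$$
\begin{aligned}
\omega_i[(g_i^k)^2-(g_i^{k-1})^2]&=-(2/\rho)v_i\chi_i-2\omega_ie_i^k\chi_i-\omega_i\chi_i^2\\
&\le(1/\rho)[-\tau v_i^2+L_0^2w^2/\tau]+\omega_i(e_i^k)^2.
\end{aligned}
$$

Summation yields

$$Q_k-Q_{k-1}\le(1/\rho)[-\tau\|v\|^2+nL_0^2w^2/\tau]+KL^2\|v\|^2.\tag{13}$$

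Let $\delta:=c_1\tau/(nL_0^2)$ and $\ell_k:=V(x^k)+\delta Q_k$. When (12) and (13) are combined, the terms in $w^2$ cancel. Hence there is a structural $\bar\rho>0$, with $\bar\rho L\le1$, such that $\rho_k\le\bar\rho$ implies

$$\ell_{k-1}-\ell_k\ge\frac{\delta\tau}{2\rho_k}\|v^k\|^2,\qquad\|g^k\|\le\frac{2\|v^k\|}{\rho_k}.\tag{14}$$

The second inequality comes from (2).

Since $V$ is bounded on $C$, the sequence $\ell_k$ decreases to a finite limit $V^*$, and $\sum_k\|v^k\|^2/\rho_k<\infty$. Thus $v^k\to0$ and $\sum_k\rho_k\|g^k\|^2<\infty$, which proves (ii).

By (13), the positive increments of $Q_k$ are summable, so $Q_k$ converges. Its limit is zero because $\sum_k\rho_k=\infty$. The graph of $G$ is closed and $V$ is continuous. Hence every cluster point $\bar x$ of $\{x^k\}$ is stationary and satisfies $V(\bar x)=V^*$.

**Step 3: convergence of the whole sequence.** Each mapping $F(\cdot,\sigma)+\partial h_i$ is strongly monotone with modulus $\tau$. So, if $\bar x$ is stationary and $\sigma(x)=\sigma(\bar x)$, then

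$$\|x-\bar x\|\le\operatorname{res}(x)/\tau.\tag{15}$$

In particular, a stationary point is determined by its total output, and it suffices to prove that $\sigma(x^k)$ converges.

Since $v^k\to0$, the cluster points of $\sigma(x^k)$ form an interval $[\sigma_1,\sigma_2]$. Suppose that $\sigma_1<\sigma_2$, and let $\mathcal N:=\{k\ge1:\sigma(x^k)\in[\sigma_1,\sigma_2]\}$. The sequence $\sigma(x^k)$ crosses the middle third of this interval infinitely often, with steps tending to zero. Hence

$$\sum_{k\in\mathcal N}\|v^k\|=\infty.\tag{16}$$

For $k\in\mathcal N$, there is a cluster point $\bar x$ with $\sigma(\bar x)=\sigma(x^k)$. Applying (7) to $x=\bar x$ and $x'=x^k$, and using (15), we get

$$0\le d_k:=\ell_k-V^*\le M\|g^k\|^2.\tag{17}$$

Let $\pi_k:=\sqrt{d_{k-1}}-\sqrt{d_k}\ge0$. By (14) and (17), for $k\in\mathcal N$,

$$(\delta\tau/2)\|v^k\|^2\le\rho_k\big(\pi_k^2+2\pi_k\sqrt{d_k}\big)\le\bar\rho\,\pi_k^2+M\pi_k\|v^k\|.$$

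This implies $\|v^k\|\le M\pi_k$. Since $\sum_k\pi_k<\infty$, we have contradicted (16), and (i) is proved.

**Step 4: the linear rate.** Under the hypotheses of (iii), the error bound replaces (15). Thus (17) holds for all large $k$, with $\bar x=x^*$ and another constant. Together with (14), it gives $d_k\le M'(d_{k-1}-d_k)$ for some $M'>0$. So $d_k$ tends to zero geometrically. By (14), so does $\|v^k\|$, and therefore so does $\|x^k-x^*\|$. □

We now state the regularization algorithm with individual parameters. For $K=1$ and a constant parameter, it is the iteration (1).

**Algorithm A1** (Regularized Best Responses)

*Initialization.* Select $x^0\in C$, weights $\omega_i\in[1,K]$ and parameters $\rho_k>0$ with $\sum_k\rho_k=\infty$.

*Iteration* $k=1,2,\dots$

*Step 1.* For each $i$, compute

$$x_i^k\in\operatorname*{argmin}_{t\in C_i}\{\rho_k\omega_i\varphi_i(t,x^{k-1})+(1/2)(t-x_i^{k-1})^2\}.$$

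*Step 2.* If $x^k=x^{k-1}$, stop: this point is stationary. Otherwise, pass to the next iteration.

The subproblems are strongly convex when $\rho_kKL_0<1$. A terminating sequence is continued as a constant one.

**Corollary 2.1** *Algorithm A1 generates admissible sequences with $L=nL_0$. Hence, under Assumptions A and B, the conclusions of Theorem 2.1 hold for it whenever $\rho_k\le\bar\rho$.*

*Proof* The optimality condition in Step 1 is (2), with

$$e_i^k=F(x_i^k,\sigma(x^{k-1})+v_i^k)-F(x_i^k,\sigma(x^k)).$$

Hence $|e_i^k|\le L_0|\sum_{j\ne i}v_j^k|\le L_0\sqrt n\,\|v^k\|$. □

*Remark 2.1* One does not have to know $\bar\rho$. If $\rho_k\to0$ and $\sum_k\rho_k=\infty$, then Theorem 2.1 applies to a tail of the sequence. This gives convergence without a line search and without estimates of any constants.

## 3 Application to Forward-Backward and Proximal Point Methods

In the next algorithm, a firm needs only its own cost, the current price and the current slope of the price.

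**Algorithm A2** (Forward-Backward Method) Proceed as in Algorithm A1, with Step 1 replaced by

$$x_i^k:=\operatorname*{argmin}_{t\in C_i}\{\rho_k\omega_i[h_i(t)+tF(x_i^{k-1},\sigma(x^{k-1}))]+(1/2)(t-x_i^{k-1})^2\}.$$

**Corollary 3.1** *Under Assumptions A and B, there is a structural $\bar\rho>0$ such that the conclusions of Theorem 2.1 hold for Algorithm A2 whenever $\rho_k\le\bar\rho$.*

*Proof* Condition (2) holds with $e_i^k=F(x_i^{k-1},\sigma(x^{k-1}))-F(x_i^k,\sigma(x^k))$, and $F$ is Lipschitz. □

*Remark 3.1* For $e^k=0$, relation (2) is the proximal point method for $0\in G(x)$. For $e^k\ne0$, it is an inexact version with a relative error criterion, in the spirit of [20]. The projected gradient method also satisfies (2) if the costs have Lipschitz derivatives. In that case, $L$ and $\bar\rho$ depend on their Lipschitz constants.

## 4 Avoiding the Concavity of the Revenue

We now derive Assumption B from bounds on the curvature. Put

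$$\kappa(K):=\begin{cases}4/K,&\text{if }1\le K\le2,\\ K/(K-1),&\text{if }K>2.\end{cases}$$

Concavity of the profits, whatever the nonnegative output of the rivals, is expressed by

$$h_i''(t)\ge2p'(\sigma)+tp''(\sigma),\quad\text{for all }i,\text{ almost all }t\in C_i\text{ and all }\sigma\in I\text{ with }\sigma\ge t.\tag{18}$$

Under (18), $f(x,\cdot)$ is convex, so every stationary point solves (P).

**Theorem 4.1** *In addition to Assumption A, suppose that one of the following conditions holds:*

(a) *$E<\kappa(K)+1/\bar s$ on $I$.*

(b) *$K=1$, condition (18) holds, and $E<3+2\sqrt2$ on $I$.*

*Then there is $\bar\rho>0$, independent of the costs, such that Algorithms A1 and A2 with $\rho_k\le\bar\rho$ converge from every starting point to a stationary point. Statements (ii) and (iii) of Theorem 2.1 also hold. In case (b), the limit is a Nash equilibrium.*

*Proof* It suffices to verify Assumption B with $\mu$ and $\vartheta$ independent of the costs.

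(a) Take $\mu=1$ if $K\le2$, and $\mu=K/(2K-2)$ otherwise. Then $4\mu c=\kappa(K)>1$. Choose $\vartheta<1$ such that $\vartheta\kappa(K)>1$ and $E\le\vartheta\kappa(K)+1/\bar s$ on $I$. For $t\le\bar s\sigma$,

$$\sigma(tp''-q)=q\,(tE-\sigma)\le qt\,(E-1/\bar s)\le4\vartheta\mu c\,tq.$$

This implies (3).

(b) Take $\mu=(2+\sqrt2)/4$, so that $c=1$ and $4\mu(1-\mu)=1/2$. The case $\sigma=0$ of (3) is trivial, so let $\sigma>0$ and $s:=t/\sigma\in[0,1]$. By (18), $h_i''/q\ge Es-2$. After division by $\sigma q$, inequality (3) therefore follows from

$$1+\vartheta(1+\sqrt2)s-Es(1-\vartheta s/2)\ge0.\tag{19}$$

Let $E_0:=3+2\sqrt2$, and choose $\bar E\in(0,E_0)$ with $E\le\bar E$ on $I$. We have the identity

$$1+(1+\sqrt2)s-E_0s(1-s/2)=[1-(1+1/\sqrt2)s]^2.$$

Hence the left-hand side of (19) is at least

$$(E_0-\bar E)s(1-s/2)-(1-\vartheta)s(1+\sqrt2+\bar Es/2)\ge s\,[(E_0-\bar E)/2-6(1-\vartheta)].$$

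For $\vartheta$ close to $1$, this is nonnegative and $4\vartheta\mu c>1$. □

When the revenue has a negative second derivative, the error bound in Theorem 2.1(iii) holds globally.

**Corollary 4.1** *Suppose that $E\le2-\nu$ on $I$, where $0<\nu\le1$. Then (P) has a unique solution $x^*$, and*

$$\|x-x^*\|_1\le\frac{2}{\tau\nu}\|g\|_1,\quad\text{for all }x\in C,\ g\in G(x).\tag{20}$$

*For every $K$, Algorithms A1 and A2 with a sufficiently small constant parameter converge R-linearly to $x^*$.*

*Proof* Conditions (a) and (18) hold. So a stationary point $x^*$ exists, and it solves (P). Let $x\ne x^*$, $\xi:=x-x^*$ and $S:=\sum_i\xi_i$.

Suppose that $S\ge0$. The set $P:=\{i:\xi_i>0\}$ is nonempty, and $\xi_P:=\sum_{i\in P}\xi_i\ge\max\{S,\|\xi\|_1/2\}$. At every $y\in C$,

$$\sum_{i\in P}F_\sigma(y_i,\sigma(y))=|P|\,q-p''\sum_{i\in P}y_i\ge-(1-\nu)q.$$

Using the monotonicity of $\partial h_i$ and integrating along the segment from $x^*$ to $x$, we obtain

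$$\sum_{i\in P}g_i\ge\int_0^1q(\sigma(x^*)+\theta S)\,[\xi_P-(1-\nu)S]\,d\theta\ge\tau\nu\,\xi_P.$$

If $S<0$, use $P:=\{i:\xi_i<0\}$ and reverse the signs. This proves (20), and hence uniqueness. The rate follows from Theorem 2.1(iii). □

## 5 Sharpness of the Curvature Bounds

Excessive curvature at a single point is enough to destroy convergence.

**Theorem 5.1** *Let $K\ge1$, and let $j\ge1$ be an integer. Suppose that $p$ is twice continuously differentiable near $\sigma^*>0$, that $p'(\sigma^*)<0$, and that*

$$E(\sigma^*)>j+\max\{4/K,\ 1+2/K\}.\tag{21}$$

*Then there is a model with this price function, $n=j+1$ firms, positive lower bounds, convex costs of degree at most two and weights $(K,\dots,K,1)$, with the following properties:*

(i) *There is exactly one stationary point $x^*$, and all market shares on $C$ are below $1/j$.*

(ii) *If $j\ge2$, then (18) holds strictly, so $x^*$ is the unique Nash equilibrium.*

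(iii) *There is $\bar\rho>0$ such that Algorithms A1 and A2 with $\rho_k\le\bar\rho$ fail to converge from every $x^0\ne x^*$ with $x_1^0=\cdots=x_j^0$. The iterates stay at a positive distance from $x^*$.*

*Proof* Write $E=E(\sigma^*)$ and $q^*=q(\sigma^*)$. For small $s>0$, put

$$\alpha:=E(1-s)-j,\qquad\beta:=1-Es\in(0,1).$$

At $s=0$, condition (21) says that $\max\{1,\alpha/2\}<\alpha-2/K$. By continuity, we can fix a small $s\in(0,1/j)$ and a number $d$ such that

$$\max\Big\{1,\frac{\alpha}{1+\beta}\Big\}<d<\alpha-\frac{1+\beta}{K}.\tag{22}$$

For $i\le j$, let $x_i^*:=(1-s)\sigma^*/j$ and $d_i:=d$. Let $x_n^*:=s\sigma^*$ and $d_n:=1$. Define convex costs by

$$h_i'(t):=-F(x_i^*,\sigma^*)+(d_i-1)q^*(t-x_i^*).$$

For a small $\delta>0$, take

$$C_i:=[x_i^*-\delta,\,x_i^*+\delta]\quad(i\le j),\qquad C_n:=[x_n^*-j\delta,\,x_n^*+j\delta].$$

Then $x^*$ is stationary, the lower bounds are positive, and all shares are below $1/j$. At $\sigma^*$, we have

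$$F_\sigma(x_i^*,\sigma^*)=-q^*\alpha/j\quad(i\le j),\qquad F_\sigma(x_n^*,\sigma^*)=q^*\beta.$$

(i) For $\sigma$ near $\sigma^*$, the function $F(\cdot,\sigma)+h_i'$ is affine and increasing. Its zero $t_i(\sigma)\in\mathbb R$ is continuously differentiable, with $t_i'(\sigma^*)=\alpha/(jd)$ for $i\le j$ and $t_n'(\sigma^*)=-\beta$. A point $x$ is stationary exactly when each $x_i$ is the projection of $t_i(\sigma(x))$ onto $C_i$.

Let $x$ be stationary, and put $S:=\sigma(x)-\sigma^*$. If $S=0$, then $x=x^*$. Suppose that $S>0$. Then, as $\delta\to0$,

$$\sum_{i\le j}(x_i-x_i^*)\le\min\{j\delta,\ (\alpha/d+o(1))S\},\qquad x_n-x_n^*=-\min\{j\delta,\ (\beta+o(1))S\}.$$

The equality $x_n-x_n^*=-j\delta$ would give $S\le0$. Hence $S\le(\alpha/d-\beta+o(1))S$. For small $\delta$, this contradicts (22). The case $S<0$ is symmetric.

(ii) Condition (18) asks that $h_i''+F_t+F_\sigma\ge0$. At $(x_i^*,\sigma^*)$, this quantity equals $q^*(d-\alpha/j)$ for $i\le j$, and $q^*(1+\beta)$ for $i=n$. By (22), $d>\alpha/2$. Both values are therefore positive when $j\ge2$, and they remain positive on $C_i\times I$ for small $\delta$.

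(iii) For small parameters, the subproblems have unique solutions. The first $j$ firms are identical, so the iterates stay in the plane $\Pi:=\{x:x_1=\cdots=x_j\}$.

In the interior of $C$, the mapping $H:=(\omega_iG_i)_i$ is continuously differentiable and sends points of $\Pi$ into $\Pi$. In the coordinates $(x_1+\cdots+x_j,\ x_n)$ on $\Pi$, its derivative at $x^*$ is

$$q^*\begin{pmatrix}K(d-\alpha)&-K\alpha\\ \beta&1+\beta\end{pmatrix}.$$

By (22), the trace is negative and the determinant $(q^*)^2K[d(1+\beta)-\alpha]$ is positive. So both eigenvalues have negative real parts. By Lyapunov's matrix theorem, there are an inner product $\langle\cdot,\cdot\rangle_*$ on $\Pi$ and numbers $c_2,\eta>0$ such that the ball $\mathcal B:=\{x\in\Pi:\|x-x^*\|_*\le\eta\}$ lies in the interior of $C$, and

$$\langle H(x),x-x^*\rangle_*\le-c_2\|x-x^*\|_*^2,\quad\text{for all }x\in\mathcal B.$$

Suppose that $x^k\in\mathcal B$. For small $\rho_k$, relation (2) shows that $x^k-x^{k-1}$ and $e^k$ are both $O(\rho_k\|x^k-x^*\|)$. Since

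$$x^{k-1}-x^*=x^k-x^*+\rho_kH(x^k)+\rho_k(\omega_ie_i^k)_i,$$

we obtain, for small $\bar\rho$,

$$\|x^{k-1}-x^*\|_*^2\le[1-2c_2\rho_k+O(\rho_k^2)]\,\|x^k-x^*\|_*^2\le\|x^k-x^*\|_*^2.$$

By induction, $\|x^k-x^*\|_*\ge\min\{\eta,\|x^0-x^*\|_*\}>0$ for all $k$.

Finally, suppose that $x^k\to\bar x$. Then $\bar x\ne x^*$, so $\bar x$ is not stationary. For some $i$, the number $F(\bar x_i,\sigma(\bar x))+h_i'(\bar x_i)$ is either positive with $\bar x_i>l_i$, or negative with $\bar x_i<u_i$. Since $e^k\to0$, the numbers $g_i^k+e_i^k$ eventually have one sign and stay away from zero. Then (2) and $\sum_k\rho_k=\infty$ make $x_i^k$ unbounded, which is impossible. □

We can now characterize the price functions for which convergence is guaranteed.

**Definition 5.1** Let $p$ be twice continuously differentiable on $(0,\infty)$, with $p'<0$. We call $p$ *$K$-stable* if the following holds for every model with this price function, $n\ge2$, all $l_i>0$, convex Lipschitz costs and weights in $[1,K]$: Algorithm A1 converges from every starting point for every sufficiently small constant parameter.

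**Theorem 5.2** *Let $p$ be twice continuously differentiable on $(0,\infty)$, with $p'<0$.*

(i) *For $1\le K\le2$, the function $p$ is $K$-stable if and only if $E\le1+4/K$ on $(0,\infty)$. In particular, for the iteration (1), the necessary and sufficient condition is*

$$\sigma p''(\sigma)+5p'(\sigma)\le0,\quad\text{for all }\sigma>0.$$

(ii) *The function $p$ is $K$-stable for every $K\ge1$ if and only if $\sigma p(\sigma)$ is concave.*

*Proof* If $n\ge2$ and all $l_i>0$, we can take $\bar s<1$. Then $E\le1+\kappa(K)$ implies condition (a) of Theorem 4.1. This proves sufficiency in (i). It also proves sufficiency in (ii), because $\kappa(K)>1$ and concavity of the revenue means $E\le2$.

For necessity, apply Theorem 5.1 with $j=1$. If $K\le2$, condition (21) reads $E(\sigma^*)>1+4/K$. If $E(\sigma^*)>2$, then (21) holds for all large $K$. □

*Remark 5.1* The costs in Theorem 5.1 are increasing on small boxes if $p(\sigma^*)+\sigma^*p'(\sigma^*)>0$. This can be arranged by adding a constant to $p$, which does not change $E$. So the numerical thresholds cannot be raised by requiring increasing costs.

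*Remark 5.2* For $j=1$, the profit of the large firm in Theorem 5.1 is not concave, and $x^*$ is not an equilibrium. For $j\ge2$ and $K\le2$, the theorem shows that the bound in Theorem 4.1(a), with $\bar s=1/j$, is optimal even among models with strictly concave profits and a unique equilibrium.

Two cases remain open. For $K>2$, we have shown that $E\le2+1/(K-1)$ is sufficient for $K$-stability and that $E\le2+2/K$ is necessary. For $K=1$ under (18), without a bound on the shares, the best curvature bound lies in $[3+2\sqrt2,\,6]$.

## 6 Application to Isoelastic Nash-Cournot Models

The model in [3, 15] has the price $p(\sigma)=(5000/\sigma)^{1/\eta}$ with $\eta=1.1$. For any $\eta>0$, its curvature is the constant $1+1/\eta$. Suppose that $n\ge2$, that the lower bounds are positive, as in [3], and that the costs are convex and Lipschitz.

For $\eta>1$, Corollary 4.1 gives linear convergence for arbitrary fixed weights and a small constant parameter. For a common parameter, Theorem 5.2 gives convergence to a stationary point for every $\eta\ge1/4$. It thus covers strongly inelastic demand, for which the revenue is strictly convex.

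The following example shows that the results reach problems outside the monotone theory. Let

$$n=2,\qquad p(\sigma)=1+0.4\,\sigma^{-5/2},\qquad h_i(t)=0.9\,t,\qquad C_i=[0.45,\,0.55].$$

Here $E\equiv3.5$, and the shares do not exceed $0.55$. The second derivative of a firm's profit in its own output is $-q\,(2-Ex_i/\sigma)<0$. Hence $f(x,\cdot)$ is convex, and the stationary points are the Nash equilibria.

On the diagonal $x_1=x_2$, the marginal profit of each firm equals $0.1(1-\sigma^{-5/2})$. So the equilibria on the diagonal are exactly

$$(0.45,\,0.45),\qquad(0.5,\,0.5),\qquad(0.55,\,0.55).$$

The solution set is not convex, and therefore $f$ is neither monotone nor pseudomonotone. By Theorem 4.1(a), the iteration (1) with a small parameter nevertheless converges to a Nash equilibrium from every starting point.

## References

1. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
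2. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Daniele, P., Giannessi, F., Maugeri, A. (eds.) Equilibrium Problems and Variational Models, pp. 289–298. Kluwer, Dordrecht (2003)
3. Muu, L.D., Quoc, T.D.: Regularization algorithms for solving monotone Ky Fan inequalities with application to a Nash-Cournot equilibrium model. J. Optim. Theory Appl. **142**, 185–204 (2009)
4. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica **33**, 520–534 (1965)
5. Even-Dar, E., Mansour, Y., Nadav, U.: On the convergence of regret minimization dynamics in concave games. In: Proceedings of the 41st ACM Symposium on Theory of Computing, pp. 523–532 (2009)
6. Hajiaghayi, M., Mahdavi, M.: Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931 (2026)
7. Hahn, F.H.: The stability of the Cournot oligopoly solution. Rev. Econ. Stud. **29**, 329–331 (1962)
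8. al-Nowaihi, A., Levine, P.L.: The stability of the Cournot oligopoly model: a reassessment. J. Econ. Theory **35**, 307–321 (1985)
9. Kukushkin, N.S.: Best response dynamics in finite games with additive aggregation. Games Econ. Behav. **48**, 94–110 (2004)
10. Dubey, P., Haimanko, O., Zapechelnyuk, A.: Strategic complements and substitutes, and potential games. Games Econ. Behav. **54**, 77–94 (2006)
11. Elkind, E., Ghosh, A., Goldberg, P.W.: Continuous-time best-response and related dynamics in Tullock contests with convex costs. arXiv:2402.08541 (2024)
12. Continuous best-response dynamics in concave games. Preprint, arXiv:2612.39751 (2026)
13. Seade, J.: The stability of Cournot revisited. J. Econ. Theory **23**, 15–27 (1980)
14. Cheung, Y.K., Leonardos, S., Piliouras, G.: Learning in markets: greed leads to chaos but following the price is right. arXiv:2103.08529 (2021)
15. Murphy, F.H., Sherali, H.D., Soyster, A.L.: A mathematical programming approach for determining oligopolistic market equilibrium. Math. Program. **24**, 92–106 (1982)
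16. Willems, J.C.: Dissipative dynamical systems, part I: general theory. Arch. Ration. Mech. Anal. **45**, 321–351 (1972)
17. Fox, M.J., Shamma, J.S.: Population games, stable games, and passivity. Games **4**, 561–583 (2013)
18. Popov, V.M.: Absolute stability of nonlinear systems of automatic control. Autom. Remote Control **22**, 857–875 (1962)
19. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)
20. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
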